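# Asynchronous Value Correction with Errors of Unknown Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous single-sided policy iteration (ASPI) algorithm of Singh and Gullapalli [12] requires initial values that overestimate no state. Under this condition it never disturbs a correct value, so its number of updates can be bounded by the initial error, whatever the number of states. We determine what such a guarantee costs when the condition is dropped. Let $H$ be the effective horizon, $\rho$ the $\ell_p$ norm of the initial error, and $\epsilon\le\rho/(24H)$ the required max-norm accuracy. For every fixed $p\ge1$ we prove two results about the number of states that an algorithm must visit, given the initial residuals: 1) If the initial values are known not to overestimate, the number is $\Theta((H\rho/\epsilon)^p)$, and ASPI is optimal. 2) Without this knowledge it is $\Theta((H^2\rho/\epsilon)^p)$. The dependence on the number of states therefore does not return, but the horizon is squared. For $p\ge2$ the second bound is attained by a simple asynchronous algorithm that changes at most two values per update.

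**Keywords:** Markov Decision Problems, Single-sided Updates, Warm Starts, Lower Bounds.

## 1 Introduction

Puterman and Shin [10] and Williams and Baird [15] proved convergence of modified policy iteration, and of an asynchronous form of it, under monotonicity conditions on the initial values. Singh and Gullapalli [12] weakened these conditions to $V_0\le V^*$ by using an evaluation operator that never lowers a value. Later algorithms converge from any initial values (Bertsekas and Yu [3]; Tian, Young and Sutton [13]), so the condition $V_0\le V^*$ may appear obsolete.

The condition has a second consequence, however: ASPI changes only values that are wrong. A single overestimate destroys this property. Consider a large tree with zero payoffs in which every state moves toward an absorbing root. Let $V_0$ be $1$ at the root and $0$ elsewhere, and let $\gamma$ be the discount factor. ASPI spreads the error through the tree and never removes it. Updating the state with the largest Bellman residual, in the spirit of prioritized sweeping [8], spoils every state at each depth $j$ with $\gamma^j>1-\gamma$ before correcting the root. Subtracting a constant from $V_0$ restores the condition, but makes almost every value wrong. Can errors of unknown sign be corrected at a cost that depends only on their size, and if so, what is the condition $V_0\le V^*$ worth?

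The closest earlier bounds cover special cases. Bonet and Geffner [4] bound the number of updates by the total initial error when the initial values are monotone and one-sided. Ramalingam and Reps [11] correct errors of both signs in a generalized shortest path problem, using an ordering of the states that stochastic cycles do not permit. Running times of general solvers (e.g., [6, 13]) grow with the number of states. Sparse sampling [7] avoids this dependence for a single state, at a cost exponential in the horizon. In this paper we answer the question for general discounted problems, with upper and lower bounds that match to within constant factors.

## 2 Correcting a Value Function

Fix a Markov decision process (MDP) with finite state and action sets $X$ and $A$, payoffs $R^a(x)$, transition probabilities $P^a(x,y)$, and discount factor $0\le\gamma<1$. Put $H=1/(1-\gamma)$. Write $V^\pi$ for the value function of a policy $\pi$, $V^*$ for the optimal value function, and $\mathcal V=\{V: V\le V^*\}$. The *residuals* of $V$ are defined by

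$$Q^V(x,a)=R^a(x)+\gamma\sum_yP^a(x,y)V(y),\qquad \Delta^V(x,a)=Q^V(x,a)-V(x),$$

and $\Delta^V(x)=\max_a\Delta^V(x,a)$. The Bellman equation says that $\Delta^{V^*}(x)=0$ for all $x$. For any $V$ and $W$, with $f=W-V$,

$$\Delta^V(x,a)-\Delta^W(x,a)=f(x)-\gamma\sum_yP^a(x,y)f(y).\tag{1}$$

We are given $V_0$, whose error $e=V^*-V_0$ is unknown, and we seek $V$ with $\|V-V^*\|_\infty\le\epsilon$. An algorithm receives $X$, $A$, $\gamma$, $\epsilon$, $V_0$ and all the residuals $\Delta^{V_0}(x,a)$ without charge. It may then *visit* states, choosing them adaptively and possibly at random. A visit to $x$ reveals every transition probability into and out of $x$. Other computation is unrestricted.

By Equation 1, the algorithm can compute all residuals of any $V$ that agrees with $V_0$ on the unvisited states. A method that consults the MDP only through $Q^V$, for its current $V$, therefore needs just one visit for each state whose value it changes. Our lower bounds on visits thus apply to the number of value changes made by any such method, under any schedule.

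Let $N_p(\rho,\epsilon)$ be the least worst-case expected number of visits of an algorithm that succeeds with probability at least $2/3$ whenever $\|e\|_p\le\rho$. The worst case is over all such $V_0$ and all finite MDPs with discount factor $\gamma$. Define $N_p^{\mathcal V}(\rho,\epsilon)$ in the same way, with the additional promise that $V_0\in\mathcal V$.

## 3 Asynchronous Value Correction

A positive residual at $(x,a)$ means that $V(x)$ is too low or that the value of a successor is too high. ASPI may assume the former. Our algorithm acts on both possibilities at once.

### 3.1 Asynchronous Update Operators

We use four operators, of which the first two are from [12]. Each leaves unmentioned entries unchanged.

1. The *single-sided evaluation* operator $T_x$ replaces $V(x)$ by $\max(V(x),Q^V(x,\pi(x)))$.

2. The *single-action improvement* operator $L_x^a$ sets $\pi(x)=a$ if $Q^V(x,a)>Q^V(x,\pi(x))$.

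3. The *transfer* operator $M_x^a$, with step $\theta>0$, draws $y$ from $P^a(x,\cdot)$ and sets
$$V\leftarrow V+\theta(\mathbf 1_x-\gamma\mathbf 1_y),$$
where $\mathbf 1_x$ is the indicator vector of $x$.

4. The *lowering* operator $D_x$ replaces $V(x)$ by $\min(V(x),\max_aQ^V(x,a))$.

The direction of $M_x^a$ is that of Baird's residual gradient [2], and it also appears in Wang's primal-dual method [14]. We apply it only to violated inequalities, as in the relaxation method [1] and the perceptron [9], whose squared-distance argument we borrow.

### 3.2 Asynchronous Value Transfer (AVT)

Set $\theta=\epsilon/(16H^2)$. Starting from $V=V_0$, the AVT algorithm runs two phases.

1. While some pair has $\Delta^V(x,a)>4\theta$, choose any such pair and apply $M_x^a$.
2. While some state has $\Delta^V(x)<-12H\theta$, choose any such state and apply $D_x$.

The choices may depend on the past in any way. We also analyze two related algorithms.

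- **Thresholded ASPI.** While some pair has $\Delta^V(x,a)>\epsilon/H$, apply $L_x^a$ and then $T_x$. This counts as one update.

- **Envelope AVT.** Phase 1 is replaced by the following procedure, in the style of the envelope method of Dean et al. [5]. Maintain a set $S$, initially empty. Let $V$ be the unique function that equals $V_0$ outside $S$ and has $\Delta^V(z)=0$ for $z\in S$. While some pair has $\Delta^V(x,a)>4\theta$, simulate a trajectory that takes action $a$ at $x$ and greedy actions for $V$ afterwards. Kill it with probability $1-\gamma$ before each transition, and stop it when a transition reaches a state $y\notin S$. Add $x$ to $S$, together with $y$ if the trajectory survived, and recompute $V$.

None of these algorithms needs to know $p$ or $\rho$.

### 3.3 Complexity Results

**Fact 1:** If $\Delta^V(x)\le\alpha$ for all $x$, then $V^*\le V+H\alpha$. If $\Delta^V(x)\ge-\alpha$ for all $x$ and $\pi$ is greedy for $V$, then $V^*\ge V^\pi\ge V-H\alpha$.

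**Proof:** For every policy, $V^\pi-V=\sum_{n\ge0}(\gamma P^\pi)^n\Delta^V(\cdot,\pi(\cdot))$. Apply this to an optimal policy and to a greedy policy.
Q.E.D.

The first lemma applies the counting argument of [4] to ASPI.

**Lemma 1:** If $V_0\in\mathcal V$, thresholded ASPI stops with $\|V-V^*\|_\infty\le\epsilon$ after at most $(H\|e\|_p/\epsilon)^p$ updates, for every $p\ge1$.

**Proof:** The operators $T_x$ and $L_x^a$ preserve $V\le V^*$ [12, Lemma 2]. Each update at $x$ raises $V(x)$ by more than $\epsilon/H$, so there are at most $\lfloor He(x)/\epsilon\rfloor$ of them. Sum over $x$, using $\lfloor u\rfloor\le u^p$ for $u\ge0$. At termination, Fact 1 gives $V^*\le V+\epsilon$.
Q.E.D.

**Lemma 2:** In either version of AVT, $V\ge V^*-4H\theta$ throughout Phase 2. The phase ends with $\|V-V^*\|_\infty\le\epsilon$, and every greedy policy $\pi$ then satisfies $V^\pi\ge V^*-\epsilon$.

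**Proof:** When Phase 2 begins, all residuals are at most $4\theta$. An application of $D_x$ in this phase raises no $Q$-value, and it leaves the residuals at $x$ nonpositive. The bound $4\theta$ therefore persists, and Fact 1 gives the first claim. Each update lowers a value by more than $12H\theta$, so the phase ends. At that point Fact 1 gives

$$V-12H^2\theta\le V^\pi\le V^*\le V+4H\theta,$$

and $12H^2\theta+4H\theta\le\epsilon$.
Q.E.D.

Define the *significant error* by $\bar e(x)=e(x)$ if $|e(x)|>\theta$, and $\bar e(x)=0$ otherwise. Each nonzero entry of $|\bar e|/\theta$ exceeds $1$, so

$$\sum_x\left(\frac{|\bar e(x)|}{\theta}\right)^{m}\le\left(\frac{16H^2\|e\|_p}{\epsilon}\right)^p\qquad\text{for }1\le m\le p.\tag{2}$$

**Theorem 1:** From any $V_0$, AVT stops with probability one and returns $V$ with $\|V-V^*\|_\infty\le\epsilon$. Its expected number of updates is at most $\|\bar e\|_2^2/(2\theta^2)$. In particular, it is at most $\frac12(16H^2\|e\|_p/\epsilon)^p$ for every $p\ge2$.

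**Proof:** Let $W=V_0+\bar e$. Then $\|W-V^*\|_\infty\le\theta$, and Equation 1 gives $\Delta^W(x,a)\le2\theta$ for all pairs. Put $f=W-V$ and $\Phi=\|f\|_2^2$. Initially $\Phi=\|\bar e\|_2^2$. There are two kinds of update.

1. The update is $M_x^a$. Let $g=\mathbf 1_x-\gamma\mathbf 1_y$, so that $\|g\|_2^2\le2$. By Equation 1, conditionally on the past,
$$E\langle f,g\rangle=\Delta^V(x,a)-\Delta^W(x,a)>2\theta.$$
Hence $E\|f-\theta g\|_2^2\le\Phi-4\theta^2+2\theta^2$.

2. The update is $D_x$, and it lowers $V(x)$ from $v$ to $v'$. Then $v-v'>12H\theta$. By Lemma 2, $v'-W(x)\ge-4H\theta-\theta\ge-5H\theta$. Hence $\Phi$ falls by
$$(v-v')\,\bigl[(v-v')+2(v'-W(x))\bigr]>24H^2\theta^2.$$

In both cases the nonnegative quantity $\Phi$ falls by at least $2\theta^2$ in conditional expectation. If $\tau$ is the number of updates, it follows that $2\theta^2E\min(\tau,n)\le\|\bar e\|_2^2$ for all $n$. Let $n\to\infty$, and apply Lemma 2 and Equation 2.
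Q.E.D.

Restarting makes the cost of a large error logarithmic in its size.

**Corollary 1:** From any $V_0$, accuracy $\epsilon$ can be reached in an expected number of updates that is

$$O\Bigl(H^4\sum_x\log\bigl(1+e(x)^2/\epsilon^2\bigr)\Bigr).$$

If only $s$ initial values are wrong, this is $O(sH^4\log(1+\|e\|_\infty/\epsilon))$.

**Proof:** Choose an integer $K\ge1$ with $2^K\epsilon\ge H\max_x|\Delta^{V_0}(x)|$. We run stages $j=K,\dots,1$, and maintain at the start of stage $j$ the bound

$$|V(x)-V^*(x)|\le\min(|e(x)|,2^j\epsilon)\quad\text{for all }x.$$

By Fact 1, this holds for $j=K$ and $V=V_0$.

In stage $j$, run AVT from $V$ with accuracy $\alpha=2^j\epsilon/4$, obtaining $U$. Replace each starting value $V(x)$ by the nearest point of $[U(x)-\alpha,U(x)+\alpha]$. This affects only entries that the run changed. The interval contains $V^*(x)$ and has length $2^{j-1}\epsilon$, so the bound holds for $j-1$.

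With $u(x)=e(x)^2/\epsilon^2$, Theorem 1 bounds the expected cost of the stage by $O(H^4\sum_x\min(u(x)/4^j,1))$. Finally, $\sum_{j\ge1}\min(u/4^j,1)=O(\log(1+u))$ uniformly for $u\ge0$.
Q.E.D.

Our main result is that the squared horizon in Theorem 1 cannot be avoided.

**Theorem 2:** Let $1\le p<\infty$, $H\ge4$ and $\rho\ge24H\epsilon$. Then

$$\frac1{12}\Bigl(\frac{H\rho}{3\epsilon}\Bigr)^p\le N_p^{\mathcal V}(\rho,\epsilon)\le\Bigl(\frac{H\rho}{\epsilon}\Bigr)^p,\tag{3}$$

$$\frac1{288}\Bigl(\frac{H^2\rho}{18\epsilon}\Bigr)^p\le N_p(\rho,\epsilon)\le\Bigl(\frac{16H^2\rho}{\epsilon}\Bigr)^p.\tag{4}$$

The lower bounds hold for deterministic MDPs. If $\ell=\lfloor p\log_2H\rfloor$ satisfies $H\ge4\ell$, then the lower bound in (4), divided by $\ell^{p+1}$, holds for deterministic MDPs with two actions and at most two predecessors per state.

**Proof:** See Appendix A. The idea behind the lower bound in (4) is that errors can be amplified twice. A residual of about $-\epsilon/H$ on a cycle with no exit produces an error of about $\epsilon$. The same residual is harmless if a hidden exit leads to a state that is underestimated by about $\epsilon/H$. That underestimate can in turn come from a residual of about $\epsilon/H^2$ on a self-loop. Residuals so small are cheap to imitate, so the self-loop can be hidden among many decoys.

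The squaring requires both unknown signs and a choice of actions.

**Corollary 2:** If it is promised that $V_0\ge V^*$, or if $|A|=1$ and $V_0$ is arbitrary, then $(4H\|e\|_p/\epsilon)^p$ expected visits suffice for every $p\ge1$.

This is also proved in Appendix A.

## 4 Discussion

The results clarify the role of the non-overestimating condition in two ways:

1. On $\mathcal V$, thresholded ASPI is optimal to within a factor depending only on $p$. For fixed $p$, dropping the condition multiplies the optimal cost by $\Theta(H^p)$. No algorithm that converges from arbitrary initial values can retain the guarantee of Lemma 1 and also know when to stop.

2. The saving comes from *knowing* that $V_0\in\mathcal V$. In our proof of (4), the visits are forced on an MDP in which $V_0$ overestimates no state. They are spent on ruling out an overestimate.

When the numbers of actions, successors and predecessors per state are bounded, an AVT update changes a bounded number of residuals. After the initial residuals have been computed and the violations listed, its running time is then proportional to its number of updates.

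Two cases remain unsettled. For $1\le p<2$ the optimal number of visits is attained by Envelope AVT, which solves a restricted MDP in every round, and we do not know whether equally few constant-time updates suffice. We have also not determined $N_p$ when $\rho<24H\epsilon$.

## A. Proof of Theorem 2

We first prove the upper bound in (4).

**Lemma 3:** Envelope AVT terminates, and its expected number of visited states is at most $\|\bar e\|_1/\theta$.

**Proof:** The state $x$ chosen in a round has a positive residual, so $x\notin S$. Phase 1 therefore has at most $|X|$ rounds. Each round requires visits only to $x$ and $y$.

Fix a round and let $f=V^*-V$. Then $f=e$ outside $S$. Represent killing by a move to an extra state at which $f$, $e$ and $\bar e$ vanish, and let $y$ be that state if the trajectory is killed. Since $\Delta^{V^*}(z,b)\le0$ for all pairs, Equation 1 gives

$$f(z)\ge\Delta^V(z,b)+\gamma\sum_wP^b(z,w)f(w).\tag{5}$$

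For $z\in S$ and a greedy action $b$, the residual in (5) is zero. After the first step, $f$ along the stopped trajectory is therefore a bounded supermartingale, and the trajectory stops with probability one. Using (5) at $(x,a)$ for the first step, we obtain

$$E[e(x)-e(y)]\ge\Delta^V(x,a)>4\theta.\tag{6}$$

Let $\Psi=\sum_{z\notin S}|\bar e(z)|$. The round lowers $\Psi$ by at least

$$|\bar e(x)-\bar e(y)|\ge|e(x)-e(y)|-2\theta,$$

including when $y=x$. By (6), the expected decrease is at least $2\theta$. If $\Psi_1$ is the final value of $\Psi$, the expected number of visits in Phase 1 is thus at most $(\|\bar e\|_1-E\Psi_1)/\theta$.

Phase 2 terminates by Lemma 2. When it first lowers a state $x\notin S$, the new value is less than $V_0(x)-12H\theta$ and at least $V^*(x)-4H\theta$. Hence $|\bar e(x)|>\theta$, and there are at most $\Psi_1/\theta$ such states. Adding the two counts proves the lemma.
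Q.E.D.

Both lower bounds use the following standard indistinguishability argument.

**Lemma 4:** Let $k\ge3$ and $V_0=0$. Consider a random family of MDPs $\mathcal M_0,\dots,\mathcal M_k$, all with the same fixed states, actions and payoffs, together with sets of states $C_1,\dots,C_k$. Suppose that:

(i) $\mathcal M_r$ differs from $\mathcal M_0$ only in probabilities $P^a(x,y)$ with $x,y\in C_r$;

(ii) the optimal value functions of $\mathcal M_1,\dots,\mathcal M_k$ are pairwise more than $2\epsilon$ apart in the max-norm;

(iii) for every algorithm run on $\mathcal M_0$, the number $q$ of visits and the number $F$ of sets $C_r$ containing a visited state satisfy $EF\le\lambda Eq$.

If an algorithm succeeds with probability at least $2/3$ on every realization of $\mathcal M_1,\dots,\mathcal M_k$, then it makes at least $k/(3\lambda)$ expected visits on some realization of $\mathcal M_0$.

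**Proof:** Fix the family and the algorithm's random choices. The initial residuals equal the payoffs, so they are the same in all these MDPs. If the run on $\mathcal M_0$ visits no state of $C_r$, then by (i) the run on $\mathcal M_r$ is identical. By (ii), its output is correct for at most one such $r$. The algorithm therefore succeeds on at most $F+1$ of $\mathcal M_1,\dots,\mathcal M_k$. Taking expectations gives $2k/3\le\lambda Eq+1$, and $1\le k/3$.
Q.E.D.

We next define the component used for (4). Choose integers $b\ge2$ and $\ell\ge1$, put $t=b^\ell$, and assume that

$$H\ge4\ell,\qquad H^p/2\le t\le H^p.\tag{7}$$

A *row* is a deterministic MDP with $b$ actions. It contains two complete $b$-ary trees of depth $\ell$ that share only their root $o$.

- In the *outward* tree, action $i$ at an internal node, including $o$, leads to the $i$th child. The leaves are $y_1,\dots,y_t$.
- In the *inward* tree, every action at a node other than $o$ leads to its parent. The leaves are $y'_1,\dots,y'_t$.

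There are further states $z_i$ and $z'_i$ for $1\le i\le t$, and each $z'_i$ is absorbing. The set $\{y_i,y'_i,z_i,z'_i\}$ is called *cell* $i$. Each cell is either closed or open, with the following transitions under every action:

$$\text{closed: }\ y_i\to y'_i,\ \ z_i\to z'_i;\qquad\qquad\text{open: }\ y_i\to z_i,\ \ z_i\to z_i.$$

The payoff is $-\beta$ at $o$, $\delta$ at each $z_i$, and zero elsewhere, where

$$\beta=3\epsilon(1-\gamma^{2\ell+1}),\qquad\delta=\frac{\beta}{H\gamma^{\ell+1}}.$$

Call a row *open* if exactly one of its cells is open, and *closed* if none is.

**Lemma 5:** Put $\kappa=3\ell\,(18\ell\epsilon/H)^p$. An open row has $V^*(o)=0$, $V^*\ge0$ and $\|V^*\|_p^p\le\kappa$. A closed row has $V^*(o)=-3\epsilon$ and $\|V^*\|_p^p\le\kappa+4t(3\epsilon)^p$.

**Proof:** Bernoulli's inequality and (7) give $1-\gamma^{2\ell+1}\le3\ell/H$ and $\gamma^{\ell+1}\ge1/2$. Hence $H\delta\le18\ell\epsilon/H$. Also $t\delta^p\le(H\delta)^p$ by (7).

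Suppose that cell $c$ is the open one. Assign the value

- $H\delta$ to $z_c$, and $\delta$ to every other $z_i$;
- $\gamma^{\ell+1-j}H\delta$ to the node at depth $j$ on the outward path to $y_c$, for $1\le j\le\ell$;
- zero to all remaining states.

The Bellman equation holds at $o$ because $-\beta+\gamma^{\ell+1}H\delta=0$. At every other state it follows directly from the transitions. So this function is $V^*$, and

$$\|V^*\|_p^p\le(\ell+1)(H\delta)^p+t\delta^p\le(\ell+2)(H\delta)^p\le\kappa.$$

In a closed row, every trajectory from $o$ first returns to $o$ after $2\ell+1$ steps. Thus $V^*(o)=-\beta/(1-\gamma^{2\ell+1})=-3\epsilon$. The trees have fewer than $4t$ nodes in total, all with values in $[-3\epsilon,0]$. The states $z_i$ contribute $t\delta^p\le\kappa$, and the states $z'_i$ contribute nothing.
Q.E.D.

**Proof of Theorem 2:** The upper bound in (3) is Lemma 1. The upper bound in (4) follows from Lemmas 2 and 3 and Equation 2 with $m=1$.

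*Lower bound in (3).* Let $k=\lfloor\frac12(H\rho/(3\epsilon))^p\rfloor$, which is at least $3$. The MDP $\mathcal M_0$ has one action and consists of $k$ pairs $C_r=\{z_r,z'_r\}$. State $z_r$ pays $3\epsilon/H$ and moves to $z'_r$, which is absorbing and pays zero. In $\mathcal M_r$, state $z_r$ moves to itself instead.

In all these MDPs, $V_0=0\in\mathcal V$ and

$$\|e\|_p^p\le k(3\epsilon/H)^p+(3\epsilon)^p\le\rho^p.$$

The self-loop raises $V^*(z_r)$ by $3\epsilon-3\epsilon/H>2\epsilon$. Lemma 4 therefore applies with $\lambda=1$, and gives $k/3\ge\frac1{12}(H\rho/(3\epsilon))^p$.

*Lower bound in (4).* Take $b$ and $\ell$ satisfying (7), and let

$$k=\Bigl\lfloor\frac{\rho^p}{2\kappa}\Bigr\rfloor=\Bigl\lfloor\frac1{6\ell}\Bigl(\frac{H\rho}{18\ell\epsilon}\Bigr)^p\Bigr\rfloor.$$

Since $H\rho/(18\ell\epsilon)\ge4H^2/(3\ell)\ge64\ell/3$, we have $k\ge3$. Let $\mathcal M_0$ be the disjoint union of $k$ open rows, whose open cells $C_1,\dots,C_k$ are chosen independently and uniformly. Obtain $\mathcal M_r$ by closing $C_r$.

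Take $V_0=0$. By Lemma 5, each of $\mathcal M_0,\dots,\mathcal M_k$ satisfies

$$\|e\|_p^p\le k\kappa+4(3H\epsilon)^p\le\rho^p/2+4(\rho/8)^p\le\rho^p.$$

Condition (i) of Lemma 4 holds by construction. Condition (ii) holds because the root of row $r$ has value $-3\epsilon$ in $\mathcal M_r$ and value $0$ in the other MDPs.

For (iii), note that a visit to a state in a cell reveals only whether that cell is open. A visit to any other state reveals nothing about the random choices. Call the first visit to a cell a *trial* if the open cell of its row has not yet been found. Given the past, that open cell is uniform among the untried cells of the row. A trial preceded by at most $t/2$ trials in its row therefore succeeds with probability at most $2/t$. Such trials yield at most $2Eq/t$ successes in expectation. Every other success occurs in a row with more than $t/2$ trials, and there are at most $2q/t$ such rows. So (iii) holds with $\lambda=4/t$.

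Lemma 4 now shows that, on some realization of $\mathcal M_0$, the expected number of visits is at least

$$\frac{kt}{12}\ge\frac1{12}\cdot\frac1{12\ell}\Bigl(\frac{H\rho}{18\ell\epsilon}\Bigr)^p\cdot\frac{H^p}2=\frac1{288\,\ell^{p+1}}\Bigl(\frac{H^2\rho}{18\epsilon}\Bigr)^p.$$

By Lemma 5, $V_0\in\mathcal V$ in this MDP. The choice $\ell=1$, $b=\lfloor H^p\rfloor$ satisfies (7) and proves (4). The choice $b=2$, $\ell=\lfloor p\log_2H\rfloor$ gives two actions and at most two predecessors per state, and proves the last assertion.
Q.E.D.

**Proof of Corollary 2:** If $V_0\ge V^*$, apply $D_x$ while some state has $\Delta^V(x)<-\epsilon/H$. This preserves $V\ge V^*$, and the proof of Lemma 1 applies with the signs reversed.

If $|A|=1$, all residuals of $V^*$ vanish. Then (5) is an equality, and $E[e(x)-e(y)]=\Delta^V(x)$. Run only Phase 1 of Envelope AVT, with $\theta=\epsilon/(4H)$ and $\bar e$ defined accordingly, and start a round whenever $|\Delta^V(x)|>4\theta$. Each round still lowers $\Psi$ by at least $2\theta$ in expectation. The expected number of visits is therefore at most $\|\bar e\|_1/\theta\le(4H\|e\|_p/\epsilon)^p$. At termination, Fact 1 gives $\|V-V^*\|_\infty\le4H\theta=\epsilon$.
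Q.E.D.
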